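# On the Optimality of Nyström Preconditioning: The Trade-off Between Storage and Iterations in Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative training of kernel machines depends on preconditioning. The Nyström approximation makes a spectral preconditioner small enough to store. We ask whether a different preconditioner of the same size, used with a different iterative method, could do better.

For eigenvalues decaying as $i^{-\alpha}$ with $1<\alpha\le2$, the answer is no. Let the preconditioner be any string of $B$ bits computed from the $n\times n$ kernel matrix, and let the solver be any randomized algorithm that multiplies by this matrix. We show that the number of products needed for relative residual $\varepsilon$ is

$$\Theta\Big(\min\Big\{(L^2n^\alpha)^{\frac1{\alpha+2}},\ L\,(n^2/B)^{\alpha/4}\Big\}\Big),\qquad L=\log\tfrac1\varepsilon .$$

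An unpreconditioned Krylov method attains the first term. A Nyström preconditioner on about $\sqrt B$ samples attains the second. The result holds for i.i.d. Gaussian features with a known spectrum. It also holds in the worst case for kernel ridge regression, with the effective dimension in place of $n$.

## 1 INTRODUCTION

**Table 1:** Storage versus kernel matrix–vector products, for interpolation at constant accuracy in the Gaussian model of Section 3.

| Preconditioner | Storage | Products |
|---|---|---|
| None | $0$ | $O(n^{\alpha/(\alpha+2)})$ |
| Exact spectral, level $q$ | $qn$ numbers | $O((n/q)^{\alpha/2})$ |
| Nyström, level $q$ | $O(q^2)$ bits | $O((n/q)^{\alpha/2})$ |
| **Arbitrary, with any solver** | $B$ bits | $\Omega(\min\{n^{\alpha/(\alpha+2)},(n^2/B)^{\alpha/4}\})$ |

**Table 2:** Notation.

| Symbol | Meaning |
|---|---|
| $n$, $s$ | numbers of training samples and Nyström samples |
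| $d$ | effective dimension |
| $q$ | level of the preconditioner |
| $B$, $T$ | numbers of stored bits and matrix–vector products |
| $L$ | $\log(1/\varepsilon)$ |

Kernel machines serve both as predictors and as models of wide neural networks (Jacot et al., 2018). At scale they are trained by preconditioned iterative solvers, such as FALKON (Rudi et al., 2017), GPyTorch (Gardner et al., 2018) and EigenPro (Ma and Belkin, 2017, 2019). In each case a larger preconditioner buys fewer iterations.

Let $K$ be the kernel matrix of $n$ training points, divided by $n$. Up to scaling, training amounts to solving

$$Aa=y,\qquad A=K+\lambda I,$$

where $y$ holds the labels and $\lambda=0$ corresponds to interpolation. The main cost of a full-gradient iteration is a product with $K$.

**Nyström preconditioning.** A spectral preconditioner of level $q$ lowers the leading $q$ eigenvalues to the $q$-th one. Storing its eigenvectors takes $qn$ numbers. Ma and Belkin (2019) instead represent it on a subsample of $s$ points. Abedsoltan et al. (2024) proved that, for fixed $q$, a subsample of polylogarithmic size nearly preserves the preconditioned condition number. Their analysis compares the approximation with the exact spectral preconditioner. It leaves open whether the same storage would be better spent on a sparse, hierarchical or learned preconditioner, or on something else entirely.

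**Lower bounds.** Optimality results are known within families of low-rank preconditioners. See Frangella et al. (2023) and, for streaming momentum methods, Wan and Fang (2026). For unrestricted matrix–vector algorithms, Braverman et al. (2020) proved a nearly tight bound in terms of the condition number $\kappa$. Building on Chewi et al. (2024), Dereziński et al. (2026) obtained the optimal order $\sqrt\kappa\log(1/\varepsilon)$; see also Shamir (2026) and Chen et al. (2026). The solvers in these lower bounds start with no information about the particular matrix, so the bounds do not apply to a solver that holds a preconditioner.

### 1.1 Main contribution

We determine the trade-off between storage and iterations up to constant factors (Theorem 2 and Table 1). The result covers every budget from zero to a constant times $n^2$ bits. It applies for $1<\alpha\le2$. This range contains the decay exponent $1+1/D$ of the Laplace kernel in every dimension $D$, which the ReLU neural tangent kernel shares on the sphere (Bietti and Bach, 2021).

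The lower bound is the main contribution. It places no limit on the form of the preconditioner, on the time spent building it, or on the working memory of the solver. The upper bound uses the Nyström constructions of Ma and Belkin (2019) and Cutajar et al. (2016), with a compression step that removes logarithms from the bit count.

The proof hides an *inverse* Wishart matrix inside the kernel matrix. Its eigenvalues decay quadratically, so it fits under any power law with $\alpha\le2$. Its conditional law after adaptive products can be computed exactly.

We borrow three ideas. Tracking the unexplored part of a random matrix follows Braverman et al. (2020), who used Wishart matrices. The conjugacy of the inverse Wishart law is classical (Dawid, 1981). Removing stored bits by solving many instances at once is a standard device in complexity theory (Nisan et al., 1999).

**Organization:** Section 2 collects known facts. Section 3 defines the model and the Nyström solver. Theorem 2 is stated in Section 4 and proved in Section 5, using a general lemma established in Section 6.

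## 2 PRELIMINARIES

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, and $P_E$ for the orthogonal projector onto $E$. Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\alpha$. Between matrices, $\asymp$ refers to the positive semidefinite order. Scalars added to operators are multiples of the identity.

**Concentration and sparsification:** We use three published results.

* **(F1)** The singular values of an $N\times M$ standard Gaussian matrix, $N\ge M$, lie within $\sqrt M+\tau$ of $\sqrt N$, except with probability $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001).
* **(F2)** Take $N$ i.i.d. centered Gaussian vectors in a separable Hilbert space. Suppose their covariance has norm at most $1$ and trace at most $r$, where $r\ge1$. With probability at least $1-e^{-r}$, the sample covariance has operator-norm error $O(\sqrt{r/N}+r/N)$ (Koltchinskii and Lounici, 2017).
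* **(F3)** Suppose $\sum_jz_jz_j^\top\preceq I$ and $\sum_j\|z_j\|^2\le r$, where $r\ge1$. There are weights $w_j\ge0$, only $O(r)$ of them nonzero, with $\|\sum_j(w_j-1)z_jz_j^\top\|\le1/4$ (Cohen et al., 2016).

**Polynomial iterations:** For $0<a\le b$, a rescaled Chebyshev polynomial $\pi$ of degree $O(L\sqrt{b/a})$ has $\pi(0)=1$ and $|\pi|\le\varepsilon$ on $[a,b]$. Chebyshev iteration produces the residual $\pi(A)y$. MINRES minimizes $\|\pi(A)y\|$ over all polynomials of a given degree with $\pi(0)=1$.

**Wishart matrices:** For a Euclidean space $E$ and an integer $p\ge1$, let $\mathcal W(E,p)$ be the law on positive definite operators on $E$ with density proportional to

$$\det(W)^{(p-1)/2}e^{-\operatorname{tr}W/2}.$$

It is the law of $G^\top G$, where $G$ is standard Gaussian with $\dim E$ columns and $\dim E+p$ rows. Operators on a subspace are extended by zero.

## 3 PROBLEM SETUP

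Fix $1<\alpha\le2$. We consider two models.

**Gaussian model.** The training points are i.i.d. $N(0,\Sigma)$ in $\ell^2$, with $\Sigma=\operatorname{diag}(j^{-\alpha})$. The kernel is the inner product, so its integral operator has eigenvalues $j^{-\alpha}$. We interpolate, and put $d=n$. Thus

$$A=K=\frac1n\sum_{j\ge1}j^{-\alpha}g_jg_j^\top,\qquad g_j\sim N(0,I_n)\text{ independent}.\tag{1}$$

By (F1), with probability at least $1-2e^{-n/8}$,

$$\frac1n\sum_{n<j\le5n}j^{-\alpha}g_jg_j^\top\succeq\tfrac14(5n)^{-\alpha}I.\tag{2}$$

**Worst-case model.** Given $1\le d\le n$, put $\lambda=d^{-\alpha}$. The matrix is $A=K+\lambda I$, where $K$ is any positive semidefinite matrix with $\lambda_i(K)\le i^{-\alpha}$ for all $i$.

### 3.1 Solvers with a stored preconditioner

A **$(B,T)$-scheme** consists of two measurable procedures that share a random seed.

1. The *encoder* sees all of $A$ and writes a string of $B$ bits.
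2. The *solver* receives this string and a vector $y$. It makes at most $T$ adaptive queries $v\mapsto Av$ and returns a vector $a$.

Queries and arithmetic are exact, and all other computation is free. The scheme is **$\varepsilon$-correct on $A$** if, for every $y$,

$$\|Aa-y\|\le\varepsilon\|y\|$$

with probability at least $1/2$ over the seed.

This includes preconditioned gradient descent, accelerated gradient methods and conjugate gradients. The preconditioner may be nonlinear, may change between iterations, and may itself multiply by $A$. Any information about the data that does not come from products is charged to $B$.

### 3.2 Storing a Nyström preconditioner

Write $K=XX^*$ and let $\mathcal K=X^*X$ be the empirical covariance operator. A weighted subsample is a matrix $S\in\mathbb R^{n\times s}$ whose columns are multiples of coordinate vectors. Its covariance operator is $\mathcal K'=X^*SS^\top X$, and its kernel matrix is $K_S=S^\top KS$.

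**Proposition 1.** *Let $r\ge1$, $\mu=r^{-\alpha}$ and $r\le s\lesssim r$. Suppose that*

$$\mathcal K'+\mu\asymp\mathcal K+\mu,\qquad\lambda_i(K)\lesssim i^{-\alpha}+\mu\quad\text{for all }i.\tag{3}$$

*Suppose also that $A=K+\lambda I\succeq\lambda_0I$, for known $\lambda\in[0,\mu]$ and $\lambda_0\in(0,\mu]$. Given $S$ and $O(r^2)$ further bits, a solver can reach relative residual $\varepsilon\le1/2$ for every $y$ with $O(L\sqrt{\mu/\lambda_0})$ products.*

*Proof. Compression.* We first show that an $s\times s$ matrix $G\succeq0$ with $\lambda_i(G)\lesssim\mu(s/i)^{2\alpha}$ has a symmetric approximation $\tilde G$, described by $O(s^2)$ bits, with $\|\tilde G-G\|\le\mu/2$.

Group the eigenvalues by $s2^{-l-1}<i\le s2^{-l}$ for $l\ge0$. This gives $G=\mu\sum_lY_lY_l^\top$, where $Y_l$ has at most $s2^{-l}$ columns and norm $O(2^{\alpha l})$. Replace $Y_l$ by a point of an operator-norm net of radius $c2^{-(\alpha+1)l}$. The volume bound for nets shows that this costs $O(s^22^{-l}(l+1))$ bits. It changes $Y_lY_l^\top$ by at most $2^{-l-2}$. Summing over $l$ proves the claim.

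*Approximation.* Let $F=KS$. For symmetric $\Delta$ with $\mu/2\preceq\Delta\preceq3\mu/2$, put $\hat K=F(K_S+\Delta)^{-1}F^\top$. The Woodbury identity and (3) give

$$K-\hat K=X\big(I+X^*S\Delta^{-1}S^\top X\big)^{-1}X^*\asymp\mu K(K+\mu)^{-1}.\tag{4}$$

Also, $K_S$ and $\mathcal K'$ have the same nonzero eigenvalues, so $\lambda_i(K_S)\lesssim\mu(s/i)^\alpha$ for $i\le s$.

*The case $\lambda=0$.* Store $\tilde K_S$ and take $\Delta=\mu+\tilde K_S-K_S$. Define

$$Q=I-S(\tilde K_S+\mu)^{-1}S^\top K.$$

Then $KQ=K-\hat K$ is symmetric. By (4), its spectrum lies in $[c\lambda_0,C\mu]$. Apply Chebyshev iteration to $KQb=y$ and return $Qb$.

*The case $\lambda>0$.* Let $G=K_S+F^\top F/\mu$. By (3),

$$F^\top F=S^\top X\mathcal KX^*S\preceq C(K_S^2+\mu K_S),$$

so the compression claim applies to $G$. Store $\tilde G$ and take $\Delta=\mu+\tilde G-G$. Then

$$M:=(\hat K+\mu)^{-1}=\mu^{-1}I-\mu^{-2}F(\tilde G+\mu)^{-1}F^\top$$

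can be applied with two products. By (4), $\|M^{-1}-A\|\lesssim\mu$, and $M^{1/2}AM^{1/2}$ has spectrum in $[c\lambda_0/\mu,C]$.

Preconditioned Chebyshev iteration therefore reaches a residual $\rho=\pi(AM)y$ with

$$\|M^{1/2}\rho\|\le c\varepsilon\|M^{1/2}y\|\le c\varepsilon\mu^{-1/2}\|y\|$$

within the stated number of products. One more step $a\leftarrow a+M\rho$ leaves the residual $(M^{-1}-A)M\rho$. Its norm is at most $\varepsilon\|y\|$ if $c$ is small. ∎

On functions, $Q$ acts as $\mu(\mathcal K'+\mu)^{-1}$, up to the rounding of $K_S$. This is within a factor of two of $\mu\max(\mathcal K',\mu)^{-1}$, the form of preconditioner studied by Abedsoltan et al. (2024).

## 4 MAIN RESULT

Define

$$q_0=(L^2d^\alpha)^{\frac1{\alpha+2}},\qquad q=\max\{\sqrt B,q_0\},\qquad\Psi=L\Big(\frac dq\Big)^{\alpha/2}.$$

Equivalently, $\Psi=\min\{q_0,\ L(d^2/B)^{\alpha/4}\}$. In particular $\Psi\le q$.

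**Theorem 2.** *For every $1<\alpha\le2$ there are constants $c,C>0$ such that the following holds whenever $0\le B\le cd^2$ and $C\le L\le cd$.*

**(a) Gaussian model.** *If a $(B,T)$-scheme is $\varepsilon$-correct on a set of matrices of probability at least $1/2$ under (1), then $T\ge c\Psi$. Conversely, some scheme with $T\le C\Psi$ is $\varepsilon$-correct on a set of probability at least $0.99$. It is MINRES if $\sqrt B\le q_0$. Otherwise it is Chebyshev iteration with a Nyström preconditioner on the first $\Theta(\sqrt B)$ training points.*

**(b) Worst-case model.** *If a $(B,T)$-scheme is $\varepsilon$-correct on every matrix in the model, then $T\ge c\Psi$. Conversely, such a scheme exists with $T\le C\Psi$, provided that $\sqrt B\le q_0$ or $B\ge\log^2n$.*

The condition $B\ge\log^2n$ only provides room for the indices and weights of the subsample.

### 4.1 Speed-up over unpreconditioned Krylov methods

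Consider the Gaussian model at a small constant accuracy.

Up to $B\asymp n^{2\alpha/(\alpha+2)}$, no preconditioner improves on exact-arithmetic MINRES by more than a constant factor. Beyond this threshold, dividing the number of products by $f$ requires multiplying the storage by order $f^{4/\alpha}$. Enlarging the Nyström subsample achieves this exchange rate.

For example, with $B\asymp n$ the optimal number of products is $\Theta(n^{\alpha/4})$. A constant number of products requires $\Omega(n^2)$ bits.

The theorem also bounds setup cost. A preconditioner built from $N$ adaptively chosen kernel entries, each rounded to $O(\log n)$ bits, is determined by the seed and $O(N\log n)$ bits. The $O(s^2)$ entries used by the Nyström preconditioner in part (a) are therefore optimal up to a logarithmic factor.

## 5 PROOF OF MAIN RESULT

The argument has three parts. (i) We verify (3) and obtain the upper bounds. (ii) We construct an inverse Wishart block that fits under the power law, which gives the worst-case lower bound. (iii) We plant this block in the Gaussian model by a change of measure.

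Since $q\ge\Psi\ge(d/q)^{\alpha/2}$, taking $c$ small in the theorem makes both $q$ and $d/q$ exceed any prescribed constant. We use this throughout.

### 5.1 Upper bounds

Put $r=\lfloor c'q\rfloor$ for a small constant $c'$, and let $\mu=r^{-\alpha}$.

In the Gaussian model, apply (F2) to the training points multiplied by $(\Sigma+\mu)^{-1/2}$. Their covariance has norm at most $1$ and trace $O(r)$. Take $s=\lceil Cr\rceil$, and let $S$ consist of the first $s$ coordinate vectors multiplied by $\sqrt{n/s}$. Except with probability $2e^{-r}$, both $\mathcal K+\mu$ and $\mathcal K'+\mu$ lie between $\frac12(\Sigma+\mu)$ and $\frac32(\Sigma+\mu)$. This gives (3). By (2), we may take $\lambda_0\asymp n^{-\alpha}$.

In the worst-case model, take $\lambda_0=\lambda$, $X=K^{1/2}$ and $z_j=(K+\mu)^{-1/2}K^{1/2}e_j$. Then $\sum_jz_jz_j^\top\preceq I$ has trace $O(r)$. Discard the vectors with $\|z_j\|^2<1/(4n)$ and apply (F3) to the rest. We obtain $O(r)$ nonzero weights with total error at most $1/2$.

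Each weight is at most $5n$, because $w_j\|z_j\|^2\le5/4$. Round the weights up to integers, which adds at most $K$ to $\mathcal K'$. The matrix $S$ with columns $\sqrt{w_j}e_j$, padded with zero columns if necessary, satisfies (3). It takes $O(r\log n)$ bits to describe.

If $\sqrt B>q_0$, Proposition 1 now uses at most $B$ bits and $O(L(d/r)^{\alpha/2})=O(\Psi)$ products in either model.

If $\sqrt B\le q_0$, observe that at most $r$ eigenvalues of $A$ exceed $C\mu$. Multiply the Chebyshev polynomial for $[\lambda_0,C\mu]$ by a factor $1-x/\lambda_i(A)$ for each of them. These factors have modulus at most $1$ on that interval. Hence MINRES needs at most $r+O(\Psi)$ products. This is $O(\Psi)$, since $q=q_0=\Psi$.

### 5.2 The hard block and the worst-case lower bound

We need a Wishart matrix with well-separated eigenvalues. An exponentially small probability of separation will be enough.

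**Lemma 3.** *Let $4\le p\le m/8$ and $W\sim\mathcal W(\mathbb R^m,p)$. Let $s_1<\dots<s_m$ be the square roots of its eigenvalues. With probability at least $2^{-m-1}$,*

$$s_1\ge\frac p{8\sqrt m},\qquad s_{i+1}-s_i\ge\frac1{2\sqrt m}\ \ (i<m),\qquad s_m\le3\sqrt m.\tag{5}$$

*Proof.* On the cone $0<s_1<\dots<s_m$, the joint density is

$$f(s)\propto\prod_is_i^pe^{-s_i^2/2}\prod_{i<j}(s_j-s_i)(s_j+s_i).$$

It is log-concave. Let $s^*$ be its maximizer and put $P(w)=\prod_i(w-s_i^{*2})$. As in Stieltjes' classical argument, stationarity says that $wP''+(p-w)P'$ vanishes at the roots of $P$. Hence $wP''+(p-w)P'+mP=0$, and $P$ is a multiple of the Laguerre polynomial $L_m^{(p-1)}$.

The function $u(x)=x^{p-1/2}e^{-x^2/2}P(x^2)$ therefore satisfies (Szegő, 1975, §5.1)

$$u''+\Big(\omega-x^2-\frac{(p-1)^2-1/4}{x^2}\Big)u=0,\qquad\omega=4m+2p.$$

By Sturm comparison, its positive zeros are at least $\pi/\sqrt\omega\ge1/\sqrt m$ apart. Moreover, $|u|$ has a local maximum before its first positive zero and another after its last. The coefficient of $u$ is nonnegative at both points. Thus

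$$s_1^*\ge\sqrt{\frac{(p-1)^2-1/4}{\omega}}\ge\frac p{4\sqrt m},\qquad s_m^*\le\sqrt\omega\le3\sqrt m.$$

By (F1), the set $\{s_m\le3\sqrt m\}$ has probability at least $1/2$. The map $s\mapsto(s+s^*)/2$ sends it into the set (5). This map has Jacobian $2^{-m}$, and by log-concavity it does not decrease $f$. ∎

We fix constants in the following order: a large $b\ge9$, then $\eta=1/(8\sqrt b)$, then a large $C_1$. Set

$$p=\lceil C_1q\rceil,\qquad m=\lfloor\eta p(d/p)^{\alpha/2}\rfloor.$$

Since $d/q$ is large and $(d/q)^{\alpha/2}\le q$, we have

$$B\le p^2,\qquad8p\le m\le\min\{d/16,\ p^2/10\},\qquad mL/p\asymp\Psi\le p.$$

Suppose for contradiction that $T<c\Psi$, with $c$ small. Because $\Psi$ is large, this implies

$$T+1\le\min\Big\{p,\ \frac{mL}{4096\,p}\Big\}.\tag{6}$$

Lemma 4 in Section 6, applied with $\delta=\sqrt\varepsilon$, then gives the following statement for $W\sim\mathcal W(\mathbb R^m,p)$.

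> $(\ast)$ Fix $\Gamma$ with $\|\Gamma\|\le1/(18m)$. Suppose a $(B,T)$-scheme solves each system $(W^{-1}+\Gamma)x=e_j$ to residual $\sqrt\varepsilon$, with probability at least $1/2$, for every $W$ in a set $\mathcal S\subseteq\{\|W\|\le9m\}$. Then $\Pr(W\in\mathcal S)\le e^{-2p^2}$.

Define the hard block $H=bm\,d^{-\alpha}W^{-1}$. Its eigenvalues are $h_i=bm\,d^{-\alpha}/s_i^2$. On the event (5),

$$d^{-\alpha}\le h_i\le\frac{64bm^2d^{-\alpha}}{(p+i-1)^2}\le\frac{p^{2-\alpha}}{(p+i-1)^2}\le i^{-\alpha}.$$

The last inequality uses $\alpha\le2$.

Hence $A=H\oplus\lambda I_{n-m}$ belongs to the worst-case model whenever (5) holds. Restricting to the first $m$ coordinates and rescaling turns a correct scheme for this model into a scheme as in $(\ast)$, with $\Gamma=0$. But (5) has probability at least $2^{-m-1}>e^{-2p^2}$. This contradiction proves part (b).

### 5.3 Planting the block in the Gaussian model

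Now $d=n$. Let $\mathcal C$ be a set on which the scheme is correct, with $\Pr(K\in\mathcal C)\ge1/2$. We keep the parameters above and again assume (6).

**Matching the eigenvalues.** For real $r\in[p/2,12m]$ define

$$\psi(r)=\big(16bm^2n^{-\alpha}/r^2\big)^{-1/\alpha}.$$

On (5) we have $4\sqrt m\,s_i\in[p/2,12m]$ and $h_i=\psi(4\sqrt m\,s_i)^{-\alpha}$. Our parameters give

$$n^{-\alpha}\le\psi(r)^{-\alpha}\le\frac{p^{2-\alpha}}{4r^2}\le r^{-\alpha}.$$

Thus $r\le\psi(r)\le n$ and $\psi'(r)=\frac2\alpha\psi(r)/r\ge1$.

Put $r_i=\lceil4\sqrt m\,s_i\rceil$ and $j_i=\lceil\psi(r_i)\rceil$. On (5), the $r_i$ are distinct integers in $[p/2,12m]$. So the $j_i$ are distinct elements of $\{1,\dots,n\}$. Each of the two roundings has relative error $O(1/r_i)$. The ratios $\rho_i=j_i^{-\alpha}/h_i$ therefore satisfy

$$0\le1-\rho_i\lesssim1/r_i,\qquad\sum_i(1-\rho_i)^2\lesssim1/p.\tag{7}$$

The set $\{j_1,\dots,j_m\}$ takes at most $2^{12m}$ values. We can thus fix a set $\Omega$ for which the event

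$$\mathcal E=\{(5)\text{ holds and }\{j_1,\dots,j_m\}=\Omega\}$$

has probability at least $2^{-13m-1}$.

**Changing the measure.** Take the vectors $g_j$ in (1) independent of $W$, and define

$$D=\frac1n\sum_{j\notin\Omega}j^{-\alpha}g_jg_j^\top,\qquad Z=\frac1{\sqrt n}(g_j)_{j\in\Omega},\qquad K_W=D+ZHZ^\top.$$

Fix $W\in\mathcal E$. The law of $Z$ is invariant under rotations on the right. So $K_W$ has the law (1), with each variance $j_i^{-\alpha}$ replaced by $h_i$.

The likelihood ratio of $N(0,\rho h)$ to $N(0,h)$ has second moment $(1-(1-\rho)^2)^{-1/2}$ under the latter law. Each changed variance affects $n$ independent coordinates. Cauchy–Schwarz and (7) give

$$\Pr(K_W\in\mathcal C\mid W)\ge\Pr(K\in\mathcal C)^2\prod_i\big(1-(1-\rho_i)^2\big)^{n/2}\ge\tfrac14e^{-Cn/p}.\tag{8}$$

Since $\alpha>1$, we have $q^3\ge n^{3\alpha/(\alpha+2)}\ge n$. A large $C_1$ therefore ensures $Cn/p\le p^2/4$.

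**Controlling the remaining features.** Let $\Gamma_0=(Z^\top D^{-1}Z)^{-1}$. We claim that, except with probability $Ce^{-cn}$,

$$\|Z\|\le3,\qquad\|D^{-1}\|\le Cn^\alpha,\qquad\|\Gamma_0\|\le Cn^{-\alpha},\tag{9}$$

with constants independent of $b$ and $C_1$. The first two bounds follow from (F1) and (2).

For the third, let $N$ be the orthogonal complement of the vectors $g_j$ with $j\le n/2$ and $j\notin\Omega$. Its dimension is at least $n/2$. Apply (F2) to the features with $j>n/2$, rescaled by $(n/2)^{\alpha/2}$. This gives $\|P_NDP_N\|\le Cn^{-\alpha}$. The inequality

$$\|P_Nx\|^4\le(x^\top D^{-1}x)(x^\top P_NDP_Nx)$$

then yields $D^{-1}\succeq cn^\alpha P_N$. Finally, $Z$ is independent of $N$ and $m\le n/16$, so (F1) gives $Z^\top P_NZ\succeq I/16$. This proves (9).

As $p$ and $n$ are large, the failure probability of (9) is at most half the right side of (8). By averaging, we can fix $D$ and $Z$ satisfying (9) such that

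$$\Pr_W(W\in\mathcal E,\ K_W\in\mathcal C)\ge2^{-13m-4}e^{-p^2/4}>e^{-2p^2}.\tag{10}$$

**The reduction.** Put $\Gamma=\Gamma_0/(bmn^{-\alpha})$. For $b$ large, $\|\Gamma\|\le1/(18m)$. Since $D$ and $Z$ are fixed, one product with $W^{-1}+\Gamma$ simulates one product with $K_W$.

The matrix $\Lambda=\Gamma_0Z^\top D^{-1}$ satisfies

$$\Lambda Z=I,\qquad\Lambda K_W=(H+\Gamma_0)Z^\top,\qquad\|\Lambda\|^2\le\|D^{-1}\|\|\Gamma_0\|\le C.$$

Run the given scheme on $K_W$ with $y=Ze_j$. If it succeeds with output $a$, then $x=bmn^{-\alpha}Z^\top a$ obeys

$$\|(W^{-1}+\Gamma)x-e_j\|=\|\Lambda(K_Wa-y)\|\le C\varepsilon\le\sqrt\varepsilon,$$

because $L$ exceeds a large constant. So $(\ast)$ applies to the event in (10), which is a contradiction. This completes the proof of Theorem 2. ∎

## 6 FROM MANY RIGHT-HAND SIDES TO STORAGE

Kernels play no role in this section. Throughout,

$$1\le p\le m/8,\qquad W\sim\mathcal W(\mathbb R^m,p),\qquad A=W^{-1}+\Gamma,$$

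where $\Gamma$ is a fixed matrix with $\|\Gamma\|\le1/(18m)$. We also fix $\delta\in(0,1)$. Our goal is the following lemma.

**Lemma 4.** *Let $\mathcal S\subseteq\{\|W\|\le9m\}$ be measurable. Suppose that, for every $W\in\mathcal S$ and every $j$, a $(B,T)$-scheme on input $e_j$ returns $x$ with $\|Ax-e_j\|\le\delta$ with probability at least $1/2$. If*

$$B\le p^2,\qquad T+1\le\min\Big\{p,\ \frac{m\log(1/\delta)}{2048\,p}\Big\},$$

*then $\Pr(W\in\mathcal S)\le e^{-2p^2}$.*

We begin with the effect of a single product with an inverse Wishart matrix. The unexplored part remains Wishart on the orthogonal complement of the *answer*.

**Lemma 5.** *Let $U\sim\mathcal W(E,\ell)$ with $\dim E\ge2$, and let $v\in E$ be a fixed unit vector. Write $u=U^{-1}v=(v+z)/\gamma$, with $z\perp v$ and $\gamma>0$. Then:*

1. *$\gamma$ and $z$ are independent.*
2. *$z$ has the law of $g/\sqrt\xi$, where $g$ is standard Gaussian in $E\cap v^\perp$ and $\xi\sim\chi^2_{\ell+2}$ is independent of $g$.*
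3. *Given $(\gamma,z)$, the operator $U-\gamma vv^\top$ has law $\mathcal W(E\cap u^\perp,\ell+2)$.*

*Proof.* Let $r=\dim E$ and take coordinates with $v=e_1$. Let $U_0$ be the lower right $(r-1)\times(r-1)$ block of $U$. The Schur complement formula gives

$$U=\gamma vv^\top+R^\top U_0R,\qquad R=[\,-z\ \ I\,].$$

The map $(\gamma,z,U_0)\mapsto U$ has Jacobian $\det U_0$. With $M=RR^\top=I+zz^\top$, the joint density is therefore proportional to

$$\gamma^{(\ell-1)/2}e^{-\gamma/2}\,\det(U_0)^{(\ell+1)/2}e^{-\operatorname{tr}(U_0M)/2}.$$

Substitute $U_1=M^{1/2}U_0M^{1/2}$, for which $dU_0=(\det M)^{-r/2}dU_1$. The density factors as

$$\gamma^{(\ell-1)/2}e^{-\gamma/2}\cdot(1+\|z\|^2)^{-(\ell+r+1)/2}\cdot\det(U_1)^{(\ell+1)/2}e^{-\operatorname{tr}U_1/2}.$$

The middle factor is the density of $g/\sqrt\xi$, up to normalization. Finally, $U-\gamma vv^\top=O^\top U_1O$, where the rows of $O=M^{-1/2}R$ form an orthonormal basis of $E\cap u^\perp$. ∎

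Next we show that a solver with no stored bits is extremely unlikely to solve many systems at once.

**Proposition 6.** *Let $1\le k\le t\le p$, and let $y_1,\dots,y_k$ be fixed orthonormal vectors. Let $V$ be the span of the $t$ queries that a deterministic adaptive algorithm makes to $A$. Then*

$$\Pr\big(\|W\|\le9m\ \text{ and }\ \operatorname{dist}(y_j,AV)\le\delta\text{ for all }j\big)\le\delta^{km/128}\,4^{tp}.$$

*Proof. Conditional law.* We construct an increasing sequence of $\sigma$-fields $\mathcal F_i$ with the following properties.

* $\mathcal F_i$ determines an $i$-dimensional space $V_i$ containing the first $i$ queries, as well as the restriction of $W^{-1}$ to $V_i$. In particular it determines the first $i$ answers and the space $E_i=(W^{-1}V_i)^\perp$.
* $W=N_i+W_i$, where $N_i\succeq0$ is $\mathcal F_i$-measurable with range in $V_i$, and $W_i$ has conditional law $\mathcal W(E_i,p+2i)$.

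Start with $V_0=\{0\}$ and $N_0=0$. Since $W$ is positive definite, $\mathbb R^m=V_i\oplus E_i$. Choose an $\mathcal F_i$-measurable unit vector $v\in E_i$ such that the next query lies in $V_{i+1}=V_i+\operatorname{span}(v)$.

Let $u=(v+z)/\gamma\in E_i$ solve $W_iu=v$, as in Lemma 5. Obtain $\mathcal F_{i+1}$ by revealing $\gamma$ and $z$. The vector $Wu=v+N_iu$ is then known, and it spans $V_{i+1}$ together with $V_i$. Hence $W^{-1}$ is known on $V_{i+1}$, and $E_{i+1}=E_i\cap u^\perp$. Put $N_{i+1}=N_i+\gamma vv^\top$. Lemma 5 completes the induction.

*The new direction.* We have $AV_{i+1}=AV_i+\operatorname{span}(w)$, where

$$w=\gamma AWu=Jz+h,\qquad J=I+\Gamma N_i,\qquad h=Jv+\gamma\Gamma v.$$

Let $\iota_i$ be the indicator of $\|N_i\|\le9m$. These indicators are nonincreasing in $i$, and all equal $1$ when $\|W\|\le9m$. Also, $\iota_{i+1}$ is determined by $\mathcal F_i$ and $\gamma$.

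Condition on $\mathcal F_i$ and $\gamma$, and suppose $\iota_{i+1}=1$. Then $J$ and $h$ are fixed, the singular values of $J$ lie in $[1/2,3/2]$, and $\|h\|\le2$. The vector $z$ has the law of $g/\sqrt\xi$, with $g$ standard Gaussian in $E'=E_i\cap v^\perp$ and $\xi\sim\chi^2_{p+2i+2}$.

*A determinant potential.* Let $Y=(y_1,\dots,y_k)$, let $\Pi_i$ project onto $(AV_i)^\perp$, and put

$$\varphi_i=\det(Y^\top\Pi_iY).$$

Then $\varphi_0=1$. Suppose $\varphi_i>0$, and let $R$ be the range of $\Pi_iY$. The matrix determinant lemma gives

$$\frac{\varphi_i}{\varphi_{i+1}}=1+\frac{\|P_Rw\|^2}{\|(\Pi_i-P_R)w\|^2}.\tag{11}$$

For the numerator, let $R'=P_{E'}J^\top R$, a space of dimension at most $k$. Then

$$\|P_Rw\|\le\tfrac32\|P_{R'}z\|+2.$$

For the denominator, define

$$F=\big\{f\in E':\ f\perp R',\ \ J^{-\top}f\perp AV_i+R+\operatorname{span}(h)\big\}.$$

Its dimension $\nu$ is at least $(m-i-1)-k-(i+k+1)\ge m/2$. For a unit vector $f\in F$, the vector $J^{-\top}f$ lies in the range of $\Pi_i-P_R$ and has norm at most $2$. It also satisfies $\langle J^{-\top}f,w\rangle=\langle f,z\rangle$. Hence

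$$\|(\Pi_i-P_R)w\|\ge\tfrac12\|P_Fz\|.$$

In particular, $\varphi_{i+1}>0$ almost surely. Substituting into (11) and using Bernoulli's inequality,

$$\frac{\varphi_i}{\varphi_{i+1}}\le1+32\,\frac{\|P_{R'}g\|^2+\xi}{\|P_Fg\|^2}\le\Big(1+\frac{\|P_{R'}g\|^2+\xi}{\|P_Fg\|^2}\Big)^{32}.$$

The numerator and denominator are independent chi-squared variables. They have at most $4p$ and exactly $\nu$ degrees of freedom, respectively. So the right side is stochastically dominated by $\beta^{-32}$, where $\beta\sim\operatorname{Beta}(\nu/2,2p)$. Since $\nu/2\ge m/4$,

$$\mathbb E\,\beta^{-m/8}=\prod_{l=0}^{2p-1}\frac{\nu/2+l}{\nu/2-m/8+l}\le4^p.$$

Put $\theta=m/256$. We have shown that

$$\mathbb E\big[\iota_{i+1}\varphi_{i+1}^{-\theta}\mid\mathcal F_i\big]\le4^p\,\iota_i\varphi_i^{-\theta},$$

and therefore $\mathbb E[\iota_t\varphi_t^{-\theta}]\le4^{tp}$. On the event in the proposition, $\iota_t=1$, and Hadamard's inequality gives $\varphi_t\le\delta^{2k}$. Markov's inequality finishes the proof. ∎

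This probability is small enough to survive a union bound over all stored strings.

*Proof of Lemma 4.* Let $k=\lfloor p/(T+1)\rfloor\ge1$. Then

$$k\ge\frac p{2(T+1)}\ge\frac{1024\,p^2}{m\log(1/\delta)}.$$

Run the scheme on $e_1,\dots,e_{4k}$. For $W\in\mathcal S$, the expected number of successes is at least $2k$. So at least $k$ runs succeed with probability at least $1/3$. By averaging, we can fix a seed for which at least $k$ runs succeed on a set of $W\in\mathcal S$ of probability at least $\Pr(W\in\mathcal S)/3$.

For each string of $B$ bits and each set of $k$ indices in $\{1,\dots,4k\}$, form the following deterministic algorithm. It runs the solver with that string on those $k$ inputs, and then queries the $k$ outputs. It makes at most $k(T+1)\le p$ queries. Whenever $k$ runs of the scheme succeed and $W\in\mathcal S$, one of these algorithms achieves the event of Proposition 6. Hence

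$$\Pr(W\in\mathcal S)\le3\cdot2^{B+4k}\,4^{p^2}\,\delta^{km/128}\le3\cdot2^{7p^2}e^{-8p^2}\le e^{-2p^2}.\qquad∎$$

## 7 CONCLUSION

For eigenvalue decay $i^{-\alpha}$ with $1<\alpha\le2$, a preconditioner of $B$ bits is worth at most the removal of about $\sqrt B$ leading eigenvalues. A Nyström subsample achieves this. In the Gaussian model, a subsample chosen without looking at the data is already optimal.

The result has two limits. First, it concerns solvers that access the kernel through full products and stored bits. It does not bound the running time of methods that exploit cheap access to entries or to the geometry of the data, such as mini-batch methods or the solvers of Dereziński and Sidford (2025). Second, it is not tight for $\alpha>2$. There the upper bounds hold unchanged, and rescaling the hard matrices for $\alpha=2$ gives the worst-case lower bound with $\alpha$ replaced by $2$ in $\Psi$. We leave that gap open.

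## References

Abedsoltan, A., Pandit, P., Rademacher, L., and Belkin, M. (2024). On the Nyström approximation for preconditioning in kernel machines. *AISTATS*. arXiv:2312.03311.

Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Chen, C., Epperly, E. N. W., Mahoney, M. W., Meyer, R. A., and Urschel, J. (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2024). Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4).

Cohen, M. B., Nelson, J., and Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*. arXiv:1507.02268.

Cutajar, K., Osborne, M. A., Cunningham, J. P., and Filippone, M. (2016). Preconditioning kernel matrices. *ICML*.

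Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika*, 68(1).

Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. *COLT*. arXiv:2602.04842.

Dereziński, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

Frangella, Z., Tropp, J. A., and Udell, M. (2023). Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2).

Gardner, J. R., Pleiss, G., Bindel, D., Weinberger, K. Q., and Wilson, A. G. (2018). GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

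Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1).

Ma, S. and Belkin, M. (2017). Diving into the shallows: a computational perspective on large-scale shallow learning. *NeurIPS*.

Ma, S. and Belkin, M. (2019). Kernel machines that adapt to GPUs for effective large batch training. *MLSys*.

Nisan, N., Rudich, S., and Saks, M. (1999). Products and help bits in decision trees. *SIAM Journal on Computing*, 28(3).

Rudi, A., Carratino, L., and Rosasco, L. (2017). FALKON: An optimal large scale kernel method. *NeurIPS*.

Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wan, H. and Fang, C. (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
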